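# Private Averaging with an Unknown Center: The Optimal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

FriendlyCore (Tsfadia, Cohen, Kaplan, Mansour and Stemmer) averages $n$ points of diameter $r$, located anywhere in $\mathbb R^d$, under $(\rho,\delta)$-zCDP. We determine how far this algorithm can be improved. In high dimension its error can be reduced by a factor of $2\sqrt2$, and by no more: the optimal error is $(1\pm o(1))\frac{r}{2n}\sqrt{d/\rho}$. Our algorithm uses a dimension-independent number of points, and it matches a Gaussian mechanism that is *told* the smallest ball containing the data. This holds whenever $\log(1/\delta)=o(d)$. For exponentially small $\delta$, not knowing the ball costs a factor of at least $2/\sqrt e$. When the diameter is only known to lie in $[r_{\min},r_{\max}]$, we remove the ratio $r_{\max}/r_{\min}$ from the error, and show that the required number of points grows essentially as its iterated logarithm.

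## 1 Introduction

Averaging is a basic step in differentially private data analysis, and its constant factors matter, since halving the noise is worth four times the privacy budget. Write
$$\Gamma:=\frac1n\sqrt{\frac d{2\rho}}.$$
If $n$ points lie in a *known* ball of radius $R$, the Gaussian mechanism has $\ell_2$ error about $R\Gamma$ and is $\rho$-zCDP with respect to inserting or deleting a point.

Often no such ball is known. The algorithm $\mathsf{FC\_Avg}$ of Tsfadia et al. [TCKMS22] needs only a bound $r$ on the diameter, and the number of points it requires does not grow with $d$. With the best split of its budget, its error is about $2r\Gamma$. The authors observe that this is twice the level they consider ideal [TCKMS22, Section 6.1]. If $r$ is unknown too, they search for it in a range $[r_{\min},r_{\max}]$, at the price of a $\sqrt{\log\log(r_{\max}/r_{\min})}$ term in both the error and the number of points.

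We ask which of these costs are necessary.

### 1.1 Our Results

The optimal error turns out to be below $r\Gamma$. Throughout, $\rho\le1$.

**Theorem 1.1 (The optimal constant, informal).** *Let $d\to\infty$, with $\delta\le\rho/d$, $\log(1/\delta)=o(d)$ and $n=\omega(\log(1/\delta)/\rho)$. The least error that a $(\rho,\delta)$-zCDP algorithm can guarantee, with probability $1-o(1)$, on all databases of $n$ points and diameter at most $r$ is*
$$(1\pm o(1))\,\frac r{\sqrt2}\,\Gamma .$$

In fact the error of our algorithm is $(\mathrm{rad}(D)+o(r))\Gamma$, where $\mathrm{rad}(D)\le r/\sqrt2$ is the radius of the smallest ball containing the database $D$. Thus it matches the Gaussian mechanism that knows this ball. This includes the range $n\ll\sqrt{d/\rho}$, in which the error exceeds $r$ and the ball cannot be privately located at all.

The condition $\log(1/\delta)=o(d)$ is of the right order.

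**Theorem 1.2 (Small $\delta$, informal).** *If $\delta\le\rho e^{-d}$ and $n\ge\sqrt{d/\rho}$, every $(\rho,\delta)$-zCDP algorithm has error at least $(2/\sqrt e-o(1))R\Gamma\approx1.21R\Gamma$ on some database of radius at most $R$. This holds even if the data is known to lie in $B(0,2R)$.*

Hence pure zCDP methods, such as those of [BDKU20, HLY21], cannot match our guarantee, however many points they are given.

**Theorem 1.3 (Unknown diameter, informal).** *Let $L=r_{\max}/r_{\min}$. Without knowing $r\in[r_{\min},r_{\max}]$, one can achieve the error of Theorem 1.1 using $\tilde O(\log^*L)/\sqrt\rho$ additional points. Conversely, $\Omega(\log^*L/\sqrt\rho)$ points are necessary for error $\lambda r$, for every fixed $\lambda$ and already for $d=1$.*

In particular, the bounds $r_{\min},r_{\max}$ cannot be dispensed with.

### 1.2 Our Approach

One inserted point can move the average by about $r/n$, which is why $r\Gamma$ looks like a barrier. To go below it, consider
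$$\hat n\,c+\sum_{x\in D}\mathrm{clip}_\tau(x-c),$$
where $\hat n$ is a noisy count, $\tau\approx\mathrm{rad}(D)$, and $c$ is a center that is computed from the data but *never released*. A new point adds a vector of norm at most $\tau$. It also moves $c$, but this movement cancels, except for the counting error and the clipped points.

A center that ignores $k$ outliers moves by about $r/k$. Since $k$ points may be clipped, the extra sensitivity is about $r$, for every choice of $k$. We therefore average over $k,2k,4k,\dots$. By strong convexity the centers at successive scales can disagree only a few times. Where they agree, the larger scales clip far fewer points than they are allowed to. So the extra sensitivity, averaged over the scales, tends to zero.

### 1.3 Related Work

The order $r\Gamma$ is achieved, up to constant or logarithmic factors, in [HLY21, NME22, TCKMS22]. Recent work continues to use the FriendlyCore averaging algorithm as a subroutine [GGU26, GLSUZ26]. Lower bounds that match up to logarithmic factors, including for $n\ll\sqrt d$, appear in [NME22, PTU24]. Kulesza, Suresh and Wang [KSW24] found the optimal constant in the insertion/deletion model for pure DP on a known interval. We know of no earlier determination of the constant for worst-case data with an unknown center.

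One could instead release an approximate smallest ball [MS22] and clip to it. The known guarantees leave out at least order $\sqrt{d/\rho}$ points, which costs as much as the noise itself. Our soft centers are those of support vector data description [TD04], and we count their disagreements as in the core-set analysis of Bădoiu and Clarkson [BC03].

Our lower bounds use established methods:

- Theorem 4.1 is a fingerprinting argument [BUV14, KLSU19] in its integration-by-parts form [CWZ23, PH24], arranged so that no constant is lost.
- Theorem 4.4 is a packing argument [HT10, BS16].
- Claim 5.4 adapts an example of Dong and Yi [DY23].
- Theorem 5.5 adapts the interior point induction of [BNSV15]. The related impossibility result of [NSV16] concerns algorithms that must also release a radius.

## 2 Preliminaries

### 2.1 Notation

A database $D$ is a finite sequence of points in $\mathbb R^d$. Two databases are *neighboring* if one is obtained from the other by inserting a point. We write $\mathrm{Avg}(D)$, $\mathrm{diam}(D)$ and $\mathrm{rad}(D)$ for the average, the diameter, and the radius of the smallest enclosing ball. By Jung's theorem, $\mathrm{rad}(D)\le\mathrm{diam}(D)/\sqrt2$. The *error* of an output $y$ is $\|y-\mathrm{Avg}(D)\|$.

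Let $\mathrm{clip}_\tau$ be the projection onto $B(0,\tau)$. Both it and $y\mapsto y-\mathrm{clip}_\tau(y)$ are $1$-Lipschitz. For $Z\sim\mathcal N(0,I_d)$ we use $\Pr[\|Z\|>\sqrt d+u]\le e^{-u^2/2}$. We always assume $\rho\le1$, $\beta,\delta\le1/10$ and $0<\eta\le1/20$.

### 2.2 Zero-Concentrated Differential Privacy

**Definition 2.1 ([BS16]).** Write $P\approx_\rho Q$ if both Rényi divergences of order $\alpha$ between $P$ and $Q$ are at most $\rho\alpha$, for all $\alpha>1$. Write $P\approx_{\rho,\delta}Q$ if
$$P=(1-\delta)P_0+\delta P_1,\qquad Q=(1-\delta)Q_0+\delta Q_1,\qquad P_0\approx_\rho Q_0 .$$
An algorithm $\mathsf A$ is *$(\rho,\delta)$-zCDP* if $\mathsf A(D)\approx_{\rho,\delta}\mathsf A(D')$ for all neighboring $D,D'$.

**Fact 2.2 ([BS16]).** *The relation $\approx_{\rho,\delta}$ is preserved by post-processing and by mixtures with common weights, and its parameters add under adaptive composition. If $\|x-x'\|\le\sigma\sqrt{2\rho}$, then $\mathcal N(x,\sigma^2I)\approx_\rho\mathcal N(x',\sigma^2I)$. Moreover, $(\varepsilon,\delta)$-DP implies $(\varepsilon^2/2,\delta)$-zCDP.*

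Conditioning two $\rho$-indistinguishable variables on an event of probability at least $q$ under both leaves them $\rho/q$-indistinguishable [TCKMS22, Fact 2.17]. With composition, this gives the following.

**Fact 2.3.** *Suppose $U\approx_{\rho_1}U'$, and each lies in a set $E$ with probability at least $1-\delta_1\ge1/2$. If $W(u)\approx_{\rho_2,\delta_2}W'(u)$ for all $u\in E$, then $W(U)\approx_{2\rho_1+\rho_2,\;\delta_1+\delta_2}W'(U')$.*

### 2.3 Known Tools

**Theorem 2.4 ([TCKMS22, Lemma 4.6 and Theorem 4.8]).** *There is an efficient algorithm $\mathsf{FriendlyCore}(D,r,\rho,\delta)$ that returns a sub-database of $D$, called the core, with the following properties.*

1. *If $\mathsf A(D)\approx_{\rho',\delta'}\mathsf A(D')$ for all neighboring $D,D'$ of diameter at most $2r$, then applying $\mathsf A$ to the core is $(\rho+\rho',\delta+\delta')$-zCDP.*
2. *With probability $1-\delta$, the core has diameter at most $2r$.*
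3. *If $n=|D|\ge C\log(1/(\rho\beta\delta))/\rho$, for an absolute constant $C$, then with probability $1-\beta$ the core contains every point that is within distance $r$ of at least $3n/4$ points.*

**Theorem 2.5 (Interior point [CLNSS23]).** *For every finite ordered set $X$ and $\varepsilon\le1$, there is an algorithm that receives*
$$t=\varepsilon^{-1}\log^*|X|\cdot\mathrm{polylog}\big(\log^*|X|/(\beta\delta)\big)$$
*elements of $X$, is $(\varepsilon,\delta)$-DP with respect to replacing one of them, and with probability $1-\beta$ outputs an element between their minimum and maximum.*

## 3 Known Diameter

In this section we describe the algorithms and prove their privacy. The utility proofs are in Appendix A.

### 3.1 Soft Centers

**Definition 3.1.** For an integer $k\ge1$, let $F_k(c)$ be $1/k$ times the sum of the $\min\{k,|D|\}$ largest values of $\|x-c\|^2$ over $x\in D$. Let $v_k(D)=\min_cF_k(c)$. For $k\le|D|$, let $c_k(D)$ be the minimizer.

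**Claim 3.2 (Properties of soft centers).** *Let $k\le\ell\le|D|$.*

1. *The center $c_k$ is unique and lies in the convex hull of $D$, and $v_k\le\mathrm{rad}(D)^2$. Fewer than $k$ points are farther than $\sqrt{v_k}$ from $c_k$.*
2. *$\|c_k-c_\ell\|^2\le v_k-v_\ell$.*
3. *If $D'$ is obtained by inserting a point $x$, and $\mathrm{diam}(D')\le1$, then*
$$\|c_k(D')-c_k(D)\|\le1/k\quad\text{and}\quad0\le v_k(D')-v_k(D)\le1/k.$$
*The second bound also holds for $k>|D|$.*

*Proof.* The function $F_k(c)-\|c\|^2$ is a maximum of affine functions. Hence the minimizer is unique, and
$$F_k(c)\ge v_k+\|c-c_k\|^2\quad\text{for all }c.\tag{1}$$
Projecting onto the convex hull increases no distance to a data point, so $c_k$ lies in the hull. Evaluating $F_k$ at the center of the smallest ball gives $v_k\le\mathrm{rad}(D)^2$. If $k$ squared distances exceeded $v_k$, so would $F_k(c_k)$. This proves Item 1.

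Item 2 holds since $v_k=F_k(c_k)\ge F_\ell(c_k)\ge v_\ell+\|c_k-c_\ell\|^2$.

For Item 3, inserting $x$ increases $F_k$ by $h(c)=\frac1k\max\{0,-q(c)\}$, where $q(c)$ is the $k$th largest of the values $\|y-c\|^2-\|x-c\|^2$ over $y\in D$. Each of these is affine and $2$-Lipschitz in $c$, so $h$ is $(2/k)$-Lipschitz. Let $c,c'$ be the two minimizers. Adding (1) for the two databases gives
$$2\|c-c'\|^2\le h(c)-h(c')\le2\|c-c'\|/k .$$
Finally, for any $k$ the increase in $F_k$ is nonnegative, and it is at most $1/k$ on the hull of $D$, which contains a minimizer. If $D$ is empty, both minima are $0$. ∎

### 3.2 A Sum with Low Sensitivity

Given integers $k,m$ and reals $\hat n,\tau$, put $k_j=2^jk$ and
$$G(D):=\frac1m\sum_{j=0}^{m-1}G_j(D),\qquad G_j(D):=\hat n\,c_{k_j}(D)+\sum_{y\in D}\mathrm{clip}_\tau\big(y-c_{k_j}(D)\big).$$
The next lemma is the main component of the upper bound.

**Lemma 3.3.** *Let $n=|D|\ge k_{m-1}$, $k\ge1/\eta$ and $\tau\ge\sqrt{v_k(D)}+2\eta$. If $D'$ is obtained by inserting a point $x$, and $\mathrm{diam}(D')\le1$, then*
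$$\|G(D')-G(D)\|\le\tau+\frac{|\hat n-n|}k+\frac8{\eta m}.$$

*Proof.* Write $a_j=c_{k_j}(D)$, $a_j'=c_{k_j}(D')$ and $e(y)=y-\mathrm{clip}_\tau(y)$. Then
$$G_j(D')-G_j(D)=\mathrm{clip}_\tau(x-a_j')+(\hat n-n)(a_j'-a_j)-\sum_{y\in D}\big(e(y-a_j')-e(y-a_j)\big).$$
Let $N_j$ be the number of points of $D$ farther than $\tau-\eta$ from $a_j$. Since $\|a_j'-a_j\|\le1/k_j\le\eta$, only these points contribute to the last sum. Therefore
$$\|G_j(D')-G_j(D)\|\le\tau+\frac{|\hat n-n|+N_j}{k_j},$$
and it remains to prove that $\sum_jN_j/k_j\le8/\eta$.

Let $s_j=\sqrt{v_{k_j}(D)}\le1$ and $u_j=\tau-\eta-s_j$. The sequence $u_j$ is nondecreasing, and $u_0\ge\eta$. Split $0,\dots,m-1$ greedily into runs, where a run that starts at $i$ continues as long as $\|a_j-a_i\|\le u_i$.

If $j$ belongs to the run that starts at $i$, every point within $s_i$ of $a_i$ is within $\tau-\eta$ of $a_j$. Hence $N_j<k_i$, and the run contributes at most $\sum_{j\ge i}2^{i-j}\le2$.

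If the next run starts at $j$, then Claim 3.2(2) gives
$$u_i^2<\|a_j-a_i\|^2\le s_i^2-s_j^2\le2(u_j-u_i).$$
In particular $u_i<1$, and
$$\frac1{u_i}-\frac1{u_j}\ge\frac1{u_i}-\frac1{u_i+u_i^2/2}=\frac1{2+u_i}\ge\frac13 .$$
Since $1/u_0\le1/\eta$, there are at most $1+3/\eta\le4/\eta$ runs. ∎

### 3.3 The Algorithm

> **Algorithm 3.4 ($\mathsf{BallAvg}$).**
>
> **Input:** A database $D$, parameters $\rho,\delta,\eta>0$, and a diameter $r$. Lengths are measured in units in which $2r=1$.
>
> **Operation:**
> 1. Replace $D$ by $\mathsf{FriendlyCore}(D,r,\eta\rho,\delta/2)$, and let $n=|D|$.
> 2. Let $w=\sqrt{\ln(16/\delta)/(\eta\rho)}$, $k=\lceil2w/\eta^2\rceil$ and $m=\lceil\eta^{-2}\rceil$.
> 3. Draw independent $\zeta_1,\zeta_2\sim\mathcal N(0,\frac1{2\eta\rho})$. Let $\hat n=n+\zeta_1$ and $\hat v=v_k(D)+(w+1+\zeta_2)/k$.
> 4. If $\hat n<2^mk$, or $n<2^{m-1}k$, or $\hat v<0$, output $\bot$.
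> 5. Let $\tau=\sqrt{\hat v}+2\eta$ and $\sigma=(\tau+9\eta)/\sqrt{2(1-9\eta)\rho}$. Output $\big(G(D)+\mathcal N(0,\sigma^2I)\big)/\hat n$.

Note that $w\ge1$, $w+1\le\eta^2k$, and $\Pr[|\zeta_i|>w]\le\delta/8$.

**Theorem 3.5 (Privacy of $\mathsf{BallAvg}$).** *$\mathsf{BallAvg}$ is $(\rho,\delta)$-zCDP.*

*Proof.* Consider Steps 2–5 on neighboring $D\subset D'$ of diameter at most $1$, with $n=|D|$. By Claim 3.2(3), the pairs $(\hat n,\hat v)$ in the two executions are $2\eta\rho$-indistinguishable. In each execution, with probability at least $1-\delta/4$, the pair lies in
$$E=\{|\hat n-n|\le w+1,\ \ \hat v\ge v_k(D')\}.$$

Fix a pair in $E$. If $\hat n<2^mk$, both executions output $\bot$. Otherwise $n\ge2^{m-1}k$, neither execution aborts, and Lemma 3.3 gives $\|G(D')-G(D)\|\le\tau+9\eta$. The outputs are then $(1-9\eta)\rho$-indistinguishable. Fact 2.3 and Theorem 2.4(1) complete the proof. ∎

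**Theorem 3.6 (Utility of $\mathsf{BallAvg}$).** *There is $C_\eta=2^{O(\eta^{-2})}$ such that, if $\mathrm{diam}(D)\le r$ and $n=|D|\ge C_\eta\log(1/(\rho\beta\delta))/\rho$, then with probability $1-2\beta-\delta$ the error is at most*
$$\big(\mathrm{rad}(D)+O(\eta r)\big)\Gamma+C_\eta\,\frac rn\sqrt{\frac{\log(1/(\beta\delta))}\rho}.$$

Take $\beta=\delta$, let $\eta\to0$ slowly, and apply Jung's theorem. This gives the upper bound of Theorem 1.1. Each soft center is the solution of a convex quadratic program, so the algorithm runs in polynomial time.

### 3.4 Polynomial Dependence on $\eta$

When $\log(1/\delta)\ll\sqrt{\rho d}$, the exponential constant $C_\eta$ can be avoided. We use one scale, and discard distant points by independent noisy tests, as the zCDP filter of [TCKMS22] does.

> **Algorithm 3.7 ($\mathsf{FilteredBallAvg}$).**
>
> **Input:** As in Algorithm 3.4.
>
> **Operation:**
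> 1. Run Steps 1–4 of Algorithm 3.4 with $k=\lceil2w^2/\eta^2\rceil$ and $m=1$. Let $c=c_k(D)$.
> 2. Let $u_i=\max\{0,\|x_i-c\|-\sqrt{\hat v}\}$. Let $S$ consist of the points with $u_i+\sqrt{2/k}\,\xi_i\le\eta$, and let $\tilde n=|S|+\zeta_3$. Here $\zeta_3$ and the $\xi_i$ are independent copies of $\zeta_1$.
> 3. Output $c+\big(\sum_{x\in S}(x-c)+\mathcal N(0,\sigma^2I)\big)/\tilde n$, for $\sigma=(\sqrt{\hat v}+3\eta)/\sqrt{2(1-9\eta)\rho}$.

**Theorem 3.8.** *$\mathsf{FilteredBallAvg}$ is $(\rho,\delta)$-zCDP. If $\mathrm{diam}(D)\le r$ and $n\ge C\log(1/(\rho\beta\delta))/(\eta^4\rho)$, for an absolute constant $C$, then with probability $1-2\beta-n\delta$ its error is at most*
$$\big(\mathrm{rad}(D)+O(\eta r)\big)\Gamma+O\!\left(\frac{r\log(1/(\beta\delta))}{\eta^3\rho n}\right).$$

*Proof of privacy.* Take $D$, $D'$ and $E$ as in the proof of Theorem 3.5, and let $x$ be the inserted point. Fix a pair in $E$ on which the algorithm does not abort.

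Restricted to the common points, the two vectors $(u_i)$ differ in at most $2k$ coordinates, each by at most $1/k$. Their distance is thus at most $\sqrt{2/k}$. Let $U$ consist of the set $S_0$ of retained common points, the noise $\xi$ of the point $x$, and $\tilde n$. In the execution on $D$, the noise $\xi$ is drawn and ignored. By composition, the two versions of $U$ are $2\eta\rho$-indistinguishable.

With probability at least $1-\delta/4$ in each execution, $|\xi|\le w$ and $\big|\tilde n-|S_0|\big|\le w+1$. Fix such a value of $U$, and let $c,c'$ be the two centers. The two values of $\tilde nc+\sum_{y\in S}(y-c)$ differ by
$$(\tilde n-|S_0|)(c'-c)+\mathbf 1[x\text{ is retained}]\,(x-c').$$
The first term has norm at most $\eta$. Since $\sqrt{2/k}\,w\le\eta$, the second has norm at most $\sqrt{\hat v}+2\eta$. So Step 3 costs $(1-9\eta)\rho$. Two applications of Fact 2.3 add $(8\eta\rho,\delta/2)$, and Theorem 2.4(1) adds $(\eta\rho,\delta/2)$. ∎

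## 4 Lower Bounds

The bounds below apply to all algorithms, including biased and inefficient ones. An output of $\bot$ is replaced by $0$.

### 4.1 The Constant $1/\sqrt2$ Is Optimal

**Theorem 4.1.** *Let $d\to\infty$, $\log(1/\rho)=o(d)$ and $\delta\le\rho/d$, and let $n\ge1$ be arbitrary. Suppose a $(\rho,\delta)$-zCDP algorithm $\mathsf A$ has error at most $\Delta$, with probability $1-\beta$, on every database of $n$ points and diameter at most $r$. Then*
$$\Delta\ge(1-\beta-o(1))\,\frac r{\sqrt2}\,\Gamma .$$

We first bound the correlation between the output and one input point.

**Claim 4.2.** *Let $z\sim\mathcal N(0,I_d)$. Suppose $P^z\approx_{\rho,\delta}Q$ for every $z$, where $Q$ does not depend on $z$. Then for every function $\phi$ with values in $B(0,1)$,*
$$\mathbb E_z\,\mathbb E_{y\sim P^z}\langle\phi(y),z\rangle\le\kappa:=\sqrt{2\rho+4\delta}+\delta\sqrt d .$$

*Proof.* Fix $z$, put $T(y)=\langle\phi(y),z\rangle$, and decompose $P^z$ and $Q$ as in Definition 2.1. We have $\mathrm{KL}(P_0\|Q_0)\le\rho$ and $Q_0\le e^{2\delta}Q$. The Donsker–Varadhan inequality gives, for every $\theta>0$,
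$$\mathbb E_{P^z}T\le\frac{1-\delta}\theta\Big(\rho+2\delta+\ln\mathbb E_Qe^{\theta T}\Big)+\delta\|z\|.$$
By Jensen's inequality, $\mathbb E_z\ln\mathbb E_Qe^{\theta T}\le\ln\mathbb E_Q\mathbb E_ze^{\theta T}\le\theta^2/2$. Take $\theta=\sqrt{2\rho+4\delta}$. ∎

*Proof of Theorem 4.1.* Let
$$n_1=\lceil d^{3/4}/\sqrt\rho\,\rceil,\quad n'=\min\{n,n_1\},\quad s=n_1/n',\quad u=\sqrt{2\ln(dn_1^2)}=o(\sqrt d).$$
Rescale so that $r=\sqrt2(\sqrt d+u)$. Draw $\mu\sim\mathcal N(0,s^2I)$ and independent $z_1,\dots,z_{n'}\sim\mathcal N(0,I)$. Let $D$ consist of the points $\mu+z_i$ and $n-n'$ copies of $0$.

If $D$ includes copies of $0$, then $s=1$. So every nonzero difference between points of $D$ is distributed as $\mathcal N(0,2I)$. By a union bound, $\mathrm{diam}(D)\le r$ with probability at least $1-1/d$. With the same probability, $\|\sum_iz_i\|\le\sqrt{n'}(\sqrt d+u)$. Therefore $\hat\mu=(n/n')\mathsf A(D)$ satisfies
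$$\Pr[\|\hat\mu-\mu\|\le a]\ge1-\beta-2/d,\qquad\text{where }\ n'a=n\Delta+\sqrt{n'}(\sqrt d+u).$$

Let $\psi=\mathrm{clip}_a$. Its divergence equals $d$ inside $B(0,a)$ and is nonnegative outside. Conditioned on $D$ and $\hat\mu$, the vector $\mu$ is Gaussian, and the gradient of its log-density is $\sum_iz_i-\mu/s^2$. Integration by parts gives
$$(1-\beta-2/d)\,d\le\mathbb E\big[(\mathrm{div}\,\psi)(\hat\mu-\mu)\big]=\mathbb E\Big\langle\psi(\hat\mu-\mu),\ \sum_iz_i-\frac\mu{s^2}\Big\rangle .$$

For each $i$, condition on $\mu$ and the other $z_j$. Apply Claim 4.2, with $Q$ the output distribution after deleting the $i$th point. This bounds the $i$th term by $a\kappa$. The term involving $\mu/s^2$ is at most $a\sqrt d/s$. Hence
$$(1-\beta-2/d)\,d\le n'a\,\big(\kappa+\sqrt d/n_1\big)=(1+o(1))\,n'a\sqrt{2\rho}.$$
Since $\sqrt{n'}(\sqrt d+u)=o(d/\sqrt\rho)$, we obtain $n\Delta\ge(1-\beta-o(1))\,d/\sqrt{2\rho}$. The theorem follows from $\sqrt d=(1-o(1))\,r/\sqrt2$. ∎

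### 4.2 Exponentially Small $\delta$

We need a form of group privacy that loses no constant in the exponent.

**Lemma 4.3.** *Let $\mathsf A$ be $(\rho,\delta)$-zCDP, and let $D,D'$ differ by at most $k$ insertions and deletions, where $k\ge1$. Let $a\ge1$ and $b=a+k\sqrt\rho+1$, and assume $\delta\le e^{-b^2}/(2k)$. Then for every event $S$,*
$$\Pr[\mathsf A(D)\in S]\ge e^{-a^2}\ \Longrightarrow\ \Pr[\mathsf A(D')\in S]\ge e^{-b^2}.$$

*Proof.* If $P_0\approx_\rho Q_0$, Hölder's inequality gives $Q_0(S)\ge e^{-\rho\alpha}P_0(S)^{\alpha/(\alpha-1)}$. Taking $\alpha=1+y/\sqrt\rho$ shows that $P_0(S)\ge e^{-y^2}$ implies $Q_0(S)\ge e^{-(y+\sqrt\rho)^2}$.

Now let $P\approx_{\rho,\delta}Q$ and $\gamma=1/(2k)$, and suppose $P(S)\ge e^{-y^2}$ with $1\le y\le b$. Then
$$P_0(S)\ge P(S)-\delta\ge(1-\gamma)e^{-y^2}\ge e^{-(y+\gamma)^2},$$
and so $Q(S)\ge(1-\gamma)Q_0(S)\ge e^{-(y+\sqrt\rho+2\gamma)^2}$. Apply this $k$ times. ∎

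**Theorem 4.4.** *Let $\delta\le\rho e^{-d}$ and $n\ge\sqrt{d/\rho}$. Suppose a $(\rho,\delta)$-zCDP algorithm $\mathsf A$ has error at most $\Delta$, with probability $1/2$, on every database of $n$ points in $B(0,2R)$ with radius at most $R$. Then*
$$\Delta\ge\Big(\frac2{\sqrt e}-O(d^{-1/2})\Big)R\,\Gamma .$$

*Proof.* We may assume that $d$ is large. Let $k=\lfloor\sqrt{d/(2\rho)}\rfloor$, and let $D_\circ$ consist of $n-k$ copies of $0$. For $x\in B(0,2R)$, inserting $k$ copies of $x$ gives a database with radius at most $R$ and average $kx/n$. Lemma 4.3 applies with $a=1$ and $b\le\sqrt{d/2}+2$, and gives
$$\Pr\big[\|\mathsf A(D_\circ)-kx/n\|\le\Delta\big]\ge e^{-(\sqrt{d/2}+2)^2}.$$
Choose $x$ uniformly from $B(0,2R)$. For each fixed output, a comparison of volumes bounds the probability of this event by $\big(n\Delta/(2Rk)\big)^d$. Taking $d$th roots gives $n\Delta\ge2Rk\,e^{-1/2-O(d^{-1/2})}$. ∎

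For comparison, in the setting of Theorem 1.1, $\mathsf{BallAvg}$ with $r=2R$ has error $(1+o(1))R\Gamma$ on all databases of radius at most $R$.

## 5 Unknown Diameter

The algorithm now receives only $r_{\min}$ and $r_{\max}$, with $L=r_{\max}/r_{\min}\ge16$. Its guarantee must hold for every $r\in[r_{\min},r_{\max}]$ and every database of diameter at most $r$.

### 5.1 The Algorithm

We combine two estimates of the scale. The first ensures that most points enter the core. The second ensures that the excluded points are spread thinly over the larger scales, so that their total effect is a geometric sum. The second estimate is a private histogram of paired distances, as in [KV18].

> **Algorithm 5.1 ($\mathsf{BallAvgUnknownDiam}$).**
>
> **Input:** A database $D$, parameters $\rho,\delta,\eta,\beta>0$, and bounds $r_{\min},r_{\max}$.
>
> **Operation:**
> 1. Pair the points uniformly at random, leaving one out if their number is odd. Round each pair's distance up to $X=\{2^jr_{\min}:0\le j\le\lceil\log_2L\rceil\}$, capping at $\max X$. Let $Z$ be the resulting multiset.
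> 2. Apply Theorem 2.5, with privacy parameters $(\sqrt{2\eta\rho},\delta/4)$, to the $t$ largest elements of $Z$, in random order and padded with $r_{\min}$ if necessary. Call the result $r_1$.
> 3. Add independent $\mathcal N(0,\frac1{\eta\rho})$ noise to the multiplicity of each value occurring in $Z$. Let $r_2$ be the largest value whose noisy multiplicity exceeds $T=1+\sqrt{2\ln(8/\delta)/(\eta\rho)}$, or $r_{\min}$ if there is none.
> 4. Run $\mathsf{BallAvg}$ on $D$ with diameter $\max\{r_1,r_2\}$ and privacy parameters $((1-2\eta)\rho,\delta/2)$.

**Theorem 5.2 (Privacy of $\mathsf{BallAvgUnknownDiam}$).** *The algorithm is $(\rho,\delta)$-zCDP.*

*Proof.* Couple the pairings before and after an insertion as follows. If a point was left out, pair it with the new one. Otherwise, choose the point to leave out uniformly, and if it is an old point, let the new one take its place.

Under this coupling $Z$ changes by at most one insertion or replacement. Its $t$ largest elements change by at most one replacement, so Step 2 costs $(\eta\rho,\delta/4)$. The multiplicities change by at most $\sqrt2$ in $\ell_2$. Each multiset has at most one value missing from the other, and that value passes the threshold with probability at most $\delta/8$. So Step 3 also costs $(\eta\rho,\delta/4)$. Composition completes the proof. ∎

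**Theorem 5.3 (Utility of $\mathsf{BallAvgUnknownDiam}$).** *For all $\eta,\beta$ there is $C_{\eta,\beta}$ such that the following holds. Let $\delta\le\beta$, $r\in[r_{\min},r_{\max}]$ and $\mathrm{diam}(D)\le r$. If $n\ge C_{\eta,\beta}\big(t+\log(1/(\rho\delta))/\rho\big)$, then with probability $1-O(\beta)$ the error is at most*
$$\big(\mathrm{rad}(D)+O(\eta r)\big)\Gamma+C_{\eta,\beta}\,\frac rn\sqrt{\frac{\log(1/\delta)}\rho}.$$

The ratio $L$ enters only through $t=\tilde O(\log^*L)/\sqrt\rho$.

### 5.2 Lower Bounds

Both bounds are for $d=1$, and they extend to every $d$ by placing the data on a line. The first shows that, for large $L$ and $\delta\le\rho^2$, the last term in Theorem 5.3 has the right order.

**Claim 5.4.** *Let $h=\min\{\ln\ln L,\ln(\rho/\delta)\}\ge64$ and $n>k:=\lfloor\frac14\sqrt{h/\rho}\rfloor$. No $(\rho,\delta)$-zCDP algorithm guarantees error less than $kr/(2n)$ with probability $1/2$.*

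*Proof.* For each $0\le j\le\log_4L$, insert $k$ copies of $4^jr_{\min}$ into a database of $n-k$ zeros. The resulting intervals of acceptable outputs are disjoint. Apply Lemma 4.3 with $a=1$ and $b\le\sqrt h/2$. On the database of zeros, each interval has probability at least $e^{-h/4}$. There are at least $e^h/\ln4$ intervals, a contradiction. ∎

**Theorem 5.5.** *There is an absolute constant $c>0$ such that the following holds. Let $\lambda\ge1$ and $\delta\le c\rho/n^2$. If a $(\rho,\delta)$-zCDP algorithm guarantees error at most $\lambda r$ on $n$ points with probability $1/2$, then*
$$\log^*L\le\log^*\lambda+O(1+n\sqrt\rho).$$

*Proof.* Let $g=\lceil\rho^{-1/2}\rceil$ and $m=\lceil n/g\rceil$, and put
$$\gamma=\frac1{8m},\qquad B=e^{(\sqrt{\ln(1/\gamma)}+5)^2}=O(m^2),\qquad q=\lceil B/\gamma\rceil .$$
Call an algorithm *stable* if its output distributions $P,Q$ on inputs differing in one entry always satisfy $P(S)\le B\,Q(S)+\gamma$. In the *prefix problem*, the input is a list of strings of equal length over $\{0,\dots,q-1\}$. The goal is to output a string of that length that begins with their longest common prefix. Let $N_1=1$ and $N_{j+1}=q^{N_j}$.

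*The prefix problem is hard.* We show by induction that a stable algorithm on $j$ strings of length $N_j$ has worst-case success probability at most $2j\gamma$. For $j=1$, compare a uniformly random input with a fixed one. The success probability is at most $B/q+\gamma\le2\gamma$.

Given a stable algorithm for $j+1$ strings of length $N=N_{j+1}$, we construct one for $j$ strings of length $N_j$:

1. Identify the input strings, in lexicographic order, with integers $\ell_1,\dots,\ell_j\in\{0,\dots,N-1\}$.
2. Draw a uniform string $y$ of length $N$. Let $y_i$ consist of its first $\ell_i$ symbols, followed by zeros.
3. Run the given algorithm on $(y_1,\dots,y_j,y)$. Let $\ell$ be the length of the longest common prefix of its output and $y$. Return the string numbered $\min\{\ell,N-1\}$.

The new algorithm is stable, because for fixed $y$ each input affects one entry. If the given algorithm succeeds, then $\ell\ge\min_i\ell_i$. For $\ell>\max_i\ell_i$, the output must match $y$ at position $\max_i\ell_i+1$. If the last entry were replaced by the all-zero string, this would have probability $1/q$. By stability it has probability at most $2\gamma$. Finally, a string between the smallest and largest inputs shares their common prefix. So the success probability drops by at most $2\gamma$, which completes the induction.

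*Averaging solves the prefix problem.* Let $p=8\lceil\lambda\rceil q$, and suppose $L\ge p^{N_m+1}$. Encode a string $\sigma$ of length $N_m$ as $r_{\max}\sum_i\sigma_ip^{-i}$. Given $m$ strings, form a database of $n$ points with between $1$ and $g$ copies of each encoding, the multiplicities being fixed in advance. Run the averaging algorithm, and return the string whose encoding is closest to its output.

Replacing one string takes at most $2g\le4/\sqrt\rho$ insertions and deletions. For small enough $c$, Lemma 4.3 shows that $P(S)\ge\gamma$ implies $Q(S)\ge1/B$. So this algorithm is stable.

Suppose the longest common prefix has length $\ell$. Then the database has diameter at most $r=r_{\max}qp^{-\ell-1}\in[r_{\min},r_{\max}]$. With probability $1/2$, the returned encoding is within $2(\lambda+1)r\le4\lambda r$ of the first input point. Any encoding with a different prefix is at distance at least $r_{\max}p^{-\ell}-r\ge7\lambda r$ from that point. The algorithm therefore succeeds with probability $1/2>2m\gamma$, a contradiction.

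Hence $L<p^{N_m+1}$. Here $N_m$ is a tower of height $m-1$ with base $q=O(m^3)$, and $m\le1+n\sqrt\rho$. The theorem follows. ∎

## 6 Conclusion

In high dimension, the error of FriendlyCore averaging can be improved by exactly a factor of $2\sqrt2$, which is a factor of $8$ in the privacy budget. An unknown center costs nothing asymptotically when $\log(1/\delta)=o(d)$, and it costs at least $2/\sqrt e$ when $\delta\le\rho e^{-d}$. An unknown scale costs an iterated logarithm in the number of points.

Our constants are for the insertion/deletion model. The lower-order terms decay slowly, and we make no claim about performance at practical parameters. We also do not know whether $2/\sqrt e$ is attainable under pure zCDP.

## References

- [BC03] M. Bădoiu, K. Clarkson. Smaller core-sets for balls. SODA 2003.
- [BDKU20] S. Biswas, Y. Dong, G. Kamath, J. Ullman. CoinPress: Practical private mean and covariance estimation. NeurIPS 2020.
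- [BNSV15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CLNSS23] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023.
- [CWZ23] T. T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. 2023.
- [DY23] W. Dong, K. Yi. Universal private estimators. arXiv:2111.02598.
- [GGU26] D. Gupta, C. Guzmán, E. Ullah. Differentially private learning of Markov chains: Near-optimal sample complexity for item and user level privacy. arXiv:2610.19335.
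- [GLSUZ26] R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.
- [HLY21] Z. Huang, Y. Liang, K. Yi. Instance-optimal mean estimation under differential privacy. NeurIPS 2021.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [KLSU19] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT 2019.
- [KSW24] A. Kulesza, A. T. Suresh, Y. Wang. Mean estimation in the add-remove model of differential privacy. arXiv:2312.06658.
- [KV18] V. Karwa, S. Vadhan. Finite sample differentially private confidence intervals. ITCS 2018.
- [MS22] B. Mahpud, O. Sheffet. A differentially private linear-time fPTAS for the minimum enclosing ball problem. NeurIPS 2022.
- [NME22] S. Narayanan, V. Mirrokni, H. Esfandiari. Tight and robust private mean estimation with few users. ICML 2022.
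- [NSV16] K. Nissim, U. Stemmer, S. Vadhan. Locating a small cluster privately. PODS 2016.
- [PH24] V. Portella, N. Harvey. Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. arXiv:2404.17714.
- [PTU24] N. Peter, E. Tsfadia, J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. arXiv:2307.07604.
- [TCKMS22] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: Practical differentially private aggregation. ICML 2022. arXiv:2110.10132.
- [TD04] D. Tax, R. Duin. Support vector data description. Machine Learning, 2004.

## A Missing Proofs

### A.1 Utility of $\mathsf{BallAvg}$

**Claim A.1.** *Suppose Step 1 of Algorithm 3.4 returns a core $D$ with diameter at most $2r$ and size $n\ge2^{m+1}k$. Then with probability $1-\beta-\delta$, the error bound of Theorem 3.6 holds with respect to this core.*

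*Proof.* Use units with $2r=1$, and assume $|\zeta_1|,|\zeta_2|\le w$. Then $\hat n\ge(1-\eta)n$ and $v_k(D)\le\hat v\le\mathrm{rad}(D)^2+2\eta^2$. So the algorithm does not abort, and $\sigma\le(\mathrm{rad}(D)+O(\eta))/\sqrt{2\rho}$. In the notation of Lemma 3.3,
$$G_j(D)-\hat n\,\mathrm{Avg}(D)=(\hat n-n)\big(a_j-\mathrm{Avg}(D)\big)-\sum_{y\in D}e(y-a_j).$$
Since $\tau\ge s_j$, fewer than $k_j$ terms of the sum are nonzero, and each has norm at most $1$. Hence
$$\|G(D)-\hat n\,\mathrm{Avg}(D)\|\le w+2^{m-1}k\le2^{O(\eta^{-2})}\sqrt{\log(1/\delta)/\rho}.$$
With probability $1-\beta$, the Gaussian noise has norm at most $\sigma(\sqrt d+\sqrt{2\ln(1/\beta)})$. Add the two bounds and divide by $\hat n$. ∎

Theorem 3.6 follows, since by Theorem 2.4(3) the core is the whole database with probability $1-\beta$.

### A.2 Utility of $\mathsf{FilteredBallAvg}$

Use units with $2r=1$. With probability $1-\beta-n\delta$, the core is the whole database and all $n+3$ scalar noises have magnitude at most $w$. As above, the algorithm does not abort and $\sigma\le(\mathrm{rad}(D)+O(\eta))/\sqrt{2\rho}$.

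Every point with $u_i=0$ is retained, so fewer than $k$ points are discarded. Thus $\|\mathrm{Avg}(S)-\mathrm{Avg}(D)\|\le k/n$, and $\tilde n\ge n-k-w\ge(1-\eta)n$. Before the Gaussian noise is added, the output differs from $\mathrm{Avg}(S)$ by $(1-|S|/\tilde n)(c-\mathrm{Avg}(S))$, which has norm at most $w/\tilde n$. Bounding the noise as in Claim A.1 and substituting $k=O(\log(1/\delta)/(\eta^3\rho))$ proves Theorem 3.8. ∎

### A.3 Utility of $\mathsf{BallAvgUnknownDiam}$

Let $s_0\le2r$ be the least element of $X$ that is at least $r$, and let $s_j=2^{-j}s_0$. Let $B_j$ consist of the points that are farther than $s_j$ from more than $n/4$ points. Let $N_j$ be the number of pairs from Step 1 at distance greater than $s_j$. Both $B_j$ and $N_j$ grow with $j$, and $B_0$ is empty.

*The pairs detect distant points.* There is an absolute constant $C$ such that, for every $j$ and $y\ge1$,
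$$\Pr\big[|B_j|>C(N_j+y)\big]\le e^{-y}.\tag{2}$$
To see this, expose the partner of a yet unexposed point of $B_j$, and repeat $h=\lfloor|B_j|/16\rfloor$ times. (If $n$ is odd, use a dummy partner for the point left out.) At most $n/8$ points are ever exposed, so each step finds a distant pair with conditional probability at least $1/8$. By the Chernoff bound, $\Pr[N_j<h/16]\le e^{-h/64}$. This gives (2) when $|B_j|>Cy$, and otherwise (2) is trivial.

*The selected scale.* The following statements hold together with probability $1-O(\beta)$.

Step 2 succeeds. So the selected diameter is $s_J$ for some $J\ge0$, and $N_J<t$. Apply (2), with $y=\ln(1/\beta)$, to the first index $j$ for which $|B_j|>C(t+\ln(1/\beta))$, if there is one. This gives $N_j>t$, and hence $J<j$. Therefore
$$|B_J|\le C(t+\ln(1/\beta))\le\eta n .$$

The largest value with multiplicity at least $2T$, if there is one, passes the threshold in Step 3. So every value above $s_J$ has multiplicity below $2T$, and $N_j\le2Tj$ for $j\le J$. Apply (2) to all $j\ge1$ with $y=j+\ln(1/\beta)$. By a union bound,
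$$|B_j|=O\big(Tj+\ln(1/\beta)\big)\qquad\text{for all }1\le j\le J.\tag{3}$$

By Theorem 2.4, the core $S$ computed in Step 4 contains $D\setminus B_J$ and has diameter at most $2s_J$.

*The bias.* Fix $z\in D\setminus B_J$, and let $x\in B_j\setminus B_{j-1}$ with $j\le J$. At least $3n/4$ points are within $s_{j-1}$ of $x$, and at least $3n/4$ are within $s_J$ of $z$. Hence $\|x-z\|\le3s_j$ and $\|x-\mathrm{Avg}(S)\|\le5s_j$. By (3),
$$\|\mathrm{Avg}(D)-\mathrm{Avg}(S)\|\le\frac1n\sum_{x\in D\setminus S}\|x-\mathrm{Avg}(S)\|\le\frac5n\sum_{j=1}^Js_j|B_j|=O\!\left(\frac{r\,(T+\ln(1/\beta))}n\right).$$
Finally, apply Claim A.1 to $S$, using $|S|\ge(1-\eta)n$, $\mathrm{rad}(S)\le\mathrm{rad}(D)$ and $s_J\le2r$. This proves Theorem 5.3. ∎
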